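# Covering with k Bregman balls: which divergences admit an approximation scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covering a dataset with $k$ balls of least radius is the clustering version of the smallest enclosing ball problem. In Euclidean space it has an approximation scheme for each fixed $k$, in any dimension. We determine when this remains true for Bregman divergences obtained by summing an arbitrary generator of fixed dimension over any number $d$ of blocks. One test decides. Merge a point with $N$ copies of another point, and consider the largest share of the total distortion that the copies can bear. If this share tends to zero as $N$ grows, a randomized algorithm covers any $m$ points within a factor $1+\varepsilon$ of the optimal radius. For fixed $k$ and $\varepsilon$, it uses $O(m^2d)$ arithmetic operations and evaluations of the generator and its gradient. If the share does not tend to zero, 3SAT reduces to approximating the radius within some constant factor, already for $k=2$. The reduction runs in polynomial time given two points of the domain and an integer, which depend only on the instance size. The Kullback-Leibler divergence from the data to the center passes the test, although it has no small core-sets. The reverse Kullback-Leibler and Itakura-Saito divergences fail it, and for them the reduction is explicit and proves NP-hardness.

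## 1 Introduction

Suppose that a dataset $\mathcal S$ must be replaced by a few prototypes, and that no observation may be badly represented. Depending on the number of prototypes allowed, we face one of two problems:

(1.) Find the smallest ball that contains $\mathcal S$.
(2.) Find $k$ balls of smallest common radius whose union contains $\mathcal S$.

For the squared Euclidean distance, both are well understood in high dimension. Bădoiu and Clarkson [5] approximate (1.) by repeatedly moving the center towards the farthest point. Problem (2.), the *$k$-center* problem, is NP-hard already for $k=2$ [12], but Bădoiu, Har-Peled and Indyk [6] gave an approximation scheme for every fixed $k$. It rests on *core-sets*: each optimal cluster contains a few points that almost determine its ball, and these points can be guessed. Abbasi et al. [1] extended this scheme to many metrics and objectives.

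Nock and Nielsen [15] argued that the distortion should fit the data, for instance Kullback-Leibler (KL) for distributions or Itakura-Saito for speech spectra. They asked whether the Euclidean approach carries over to arbitrary Bregman divergences, and proposed the algorithm BBC for problem (1.). That problem is a convex program for every divergence; see [13] for a recent account.

Problem (2.) is not convex, and much less is known about it. When $k$ is part of the input, it is NP-hard to approximate within a factor 3.32 for almost any Bregman divergence [2]. Chaudhuri and McGregor [9] obtained logarithmic approximation factors for KL clustering. For fixed $k$, the schemes of [3] concern the average distortion, and apply to KL on a domain restricted so that it is comparable to a Mahalanobis distance.

Without such a restriction, the core-set method breaks down. The $m$ vertices of the probability simplex have KL radius $\ln m$, while any $t$ of them have radius $\ln t$, and the same holds approximately for nearby interior points. A core-set thus needs about $m^{1-\varepsilon}$ points.

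In this paper, we show that the existence of an approximation scheme for (2.) is decided by another property. When one point is merged with a large crowd of identical points, the crowd should bear a vanishing share of the total distortion. Theorem 1 makes this precise for every divergence that is a sum of copies of one generator of fixed dimension. If the property holds, there is an approximation scheme with no condition on the data. If it fails, two balls already encode 3SAT with a constant gap. The property separates the two sides of KL, and it puts Itakura-Saito on the hard side. To our knowledge, neither the classification nor these special cases of the $k$-center problem have appeared before.

Section 2 contains the definitions and the main theorem. Section 3 gives the algorithm and Section 4 the hardness results. Section 5 concludes.

## 2 Definitions

Let $\mathcal X\subseteq\mathbb R^b$ be open and convex, and let the *generator* $F:\mathcal X\to\mathbb R$ be strictly convex and differentiable. Its Bregman divergence is

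$$D(s,c)=F(s)-F(c)-\langle s-c,\nabla F(c)\rangle. \tag{1}$$

Data points belong to $\mathcal X^d$, and we extend $F$ and $D$ to $\mathcal X^d$ by summing over the $d$ *blocks*. The generator is fixed, while $d$ and $m=|\mathcal S|$ grow. The usual separable divergences have $b=1$.

A *ball* is a set $\{s: D(s,c)\le r\}$, and $r$ is its *radius*. We write $r(\mathcal S)$ for the least radius of a ball containing $\mathcal S$, and $r_k(\mathcal S)$ for the least common radius of $k$ balls covering $\mathcal S$. We assume $m>k$, so that $r_k(\mathcal S)>0$.

The balls $\{s:D(c,s)\le r\}$, on which [15] concentrates, are included by duality. If $b=1$ or $F$ is of Legendre type, then $\nabla F$ maps them onto the balls of the conjugate generator $F^*$.

A weighted set is a finite formal sum $\alpha=\sum_i\alpha_i[s_i]$ with $\alpha_i\ge0$. It has mass $|\alpha|$ and mean $\bar\alpha$, and it is a *distribution* if $|\alpha|=1$. Its distortion is $W(\alpha)=\sum_i\alpha_iF(s_i)-|\alpha|F(\bar\alpha)$. Direct expansion gives two standard identities [7]:

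$$\sum_i\alpha_iD(s_i,c)=W(\alpha)+|\alpha|\,D(\bar\alpha,c), \tag{2}$$

$$W(\alpha+\beta)=W(\alpha)+W\big(|\alpha|[\bar\alpha]+\beta\big). \tag{3}$$

By (2), $W(\alpha)=\min_c\sum_i\alpha_iD(s_i,c)$. Hence $W$ is nonnegative, homogeneous, concave and nondecreasing in the weights. We also recall the duality of [15]:

$$r(\mathcal S)=\max\{W(\alpha):\alpha\text{ a distribution on }\mathcal S\}. \tag{4}$$

Indeed, (2) gives $W(\alpha)\le r(\mathcal S)$. At a maximizer, the derivative of $W$ towards $[s]$, which equals $D(s,\bar\alpha)-W(\alpha)$, is nonpositive for every $s\in\mathcal S$.

For real $N>0$, the cost of merging $s$ with a crowd of $N$ copies of $x$ is

$$\ell_N(s,x)=W([s]+N[x])=D(s,c)+N\,D(x,c),\qquad c=\frac{s+Nx}{N+1}. \tag{5}$$

This is a scaled skew Jensen divergence [14]. It is nondecreasing in $N$, and $\ell_N(s,x)\le D(s,x)$. We write $\Delta=\ell_1$. This function is symmetric, and $W(a[x]+a'[y])\le\max(a,a')\,\Delta(x,y)$.

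The *crowd share* of $F$ is

$$\rho(N)=\sup_{s,x\in\mathcal X,\ s\ne x}\frac{N\,D(x,c)}{\ell_N(s,x)}\in(0,1], \tag{6}$$

with $c$ as in (5). Summing over blocks shows that $N D(x,c)\le\rho(N)\ell_N(s,x)$ for all $s,x\in\mathcal X^d$ as well.

**Lemma 1.** *The function $\rho$ is nonincreasing, and $\ell_{KN}\le K^{\rho(N)}\ell_N$ for all $K\ge1$.*

*Proof.* Fix $x$ and $c$, so that $s=c+N(c-x)$. Decreasing $N$ keeps $s$ in $\mathcal X$. By convexity it does not increase $D(s,c)/N$, so it does not decrease the ratio in (6). This proves the first claim.

Next, $\partial\ell_N(s,x)/\partial N=D(x,c)$. For $s\neq x$, this gives $\partial\ln\ell_N/\partial\ln N\le\rho(N)$. Integrating from $N$ to $KN$ proves the second claim. □

We put $\rho_\infty=\lim_{N\to\infty}\rho(N)$.

**Theorem 1.** *Let $F$ be any generator on an open convex subset of $\mathbb R^b$.*

*(i) Suppose that $\rho_\infty=0$. For every $k\ge1$ and $\varepsilon\in(0,1]$ there are an integer $N=N(F,k,\varepsilon)$ and a randomized algorithm with the following property. For every $d$ and every set $\mathcal S$ of $m$ points of $\mathcal X^d$, it returns $k$ balls covering $\mathcal S$, whose radius is at most $(1+\varepsilon)r_k(\mathcal S)$ with probability at least $3/4$. It uses $(2k/\varepsilon)^{O(kN/\varepsilon)}m^2d$ real arithmetic operations and evaluations of $F$ and $\nabla F$.*

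*(ii) Suppose that $\rho_\infty>0$. There is $\varepsilon_0=\Omega(\rho_\infty^2)$ such that, for every fixed $k\ge2$, 3SAT reduces to approximating $r_k$ within a factor $1+\varepsilon_0$. The instances lie in $\{u,v\}^d$ for two points $u,v\in\mathcal X$. They are built in polynomial time given $u$, $v$ and a polynomially bounded integer $R$, all of which depend only on the instance size. The approximation problem is therefore NP-hard whenever these three objects, and the values of $F$ to the required precision, can be computed in polynomial time. This is the case for the last two rows of Table 1.*

| distortion of $s$ from the center $c$ | generator | $\rho(N)$ | fixed $k\ge2$ |
|---|---|---|---|
| squared Euclidean, Mahalanobis | $x^2$ | $1/(N+1)$ | scheme |
| power divergences on $(0,\infty)$, either side | $x^p$, $p>1$ | $O(N^{-\min(1,p-1)})$ | scheme |
| $\mathrm{KL}(s\Vert c)$ | $x\ln x-x$ | $\le1/\ln(N+1)$ | scheme |
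| von Neumann, center second, blocks of fixed size | $\mathrm{tr}(X\ln X-X)$ | $\le1/\ln(N+1)$ | scheme |
| $\mathrm{KL}(c\Vert s)$ | $e^x$ | $1$ | NP-hard within $1+\varepsilon_0$ |
| Itakura-Saito, either side | $-\ln x$ | $1$ | NP-hard within $1+\varepsilon_0$ |

**Table 1.** The criterion for common divergences. Generators are given after conjugation or a linear change of variables where needed. KL is the information divergence on the positive orthant. Our algorithm returns means of data points, so the third row also covers probability vectors with arbitrarily small positive entries.

Let us check the third column. The first row is immediate.

For the second row, $D(c(1+z),c)$ is proportional to $c^pz^2\psi(z)$, where $\psi(z)=\int_0^1(1-t)(1+tz)^{p-2}dt$. Write $x=c(1-z)$ and $s=c(1+Nz)$, with $-1/N<z<1$ and $N\ge1$. Then $ND(x,c)/D(s,c)=\psi(-z)/(N\psi(Nz))$. Here $\psi(-z)=O(1)$ and $\psi(Nz)=\Omega(\min(1,N^{p-2}))$.

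The third row is the $1\times1$ case of the fourth. For the fourth, put $V=c-x$. The Hessian form
$$H_A=\int_0^\infty\mathrm{tr}\big((V(A+\tau I)^{-1})^2\big)\,d\tau$$
is nonincreasing in $A$ and homogeneous of degree $-1$. We have $c-tV\succeq(1-t)c$ and $c+tNV\preceq(1+tN)c$. Taylor's formula then gives $D(x,c)\le H_c$ and $D(s,c)\ge((N+1)\ln(N+1)-N)H_c$.

For the fifth row, take $c=0$ and $x\to+\infty$. For the sixth, take $c=1$ and $x\to0$.

## 3 Extending BBC to k balls

Throughout this section $\rho_\infty=0$. The example in the introduction shows that a few points of a cluster cannot determine the distortions $D(s,c)$ from its center. We therefore split $D(s,c)$ into $\ell_N(s,c)$ and the remainder $D(s,c)-\ell_N(s,c)$. The first part can be learned from a bounded number of points (Lemma 6). The remainder cannot, but we show that it can be ignored when assigning points to clusters (Lemma 5).

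Both facts come from the next inequality. It compares the distortion of a set with the costs of merging its points with a crowd one at a time.

**Lemma 2.** *Let $\alpha=\sum_i\alpha_i[s_i]$ be a distribution, and let $n$ be the smaller of $b+1$ and its number of atoms. For all $M\ge1$ and $x\in\mathcal X^d$,*

$$(1-n\rho(M))\,W(\alpha)\le\sum_iW\big(\alpha_i[s_i]+M[x]\big)=\sum_{i:\alpha_i>0}\alpha_i\,\ell_{M/\alpha_i}(s_i,x). \tag{7}$$

*Proof.* We may assume $n\rho(M)<1$. First let $n$ be the number of atoms. Put $\beta=\alpha+M[x]$ and $c=\bar\beta$. For each $i$, write $\beta=\beta_i+\beta_i'$ with $\beta_i=\alpha_i[s_i]+M[x]$. Since $|\beta_i|\ge M|\beta_i'|$, the definition of $\rho$, Lemma 1 and (3) give

$$|\beta_i|\,D(\bar\beta_i,c)\le\rho(M)\,W\big(|\beta_i|[\bar\beta_i]+|\beta'_i|[\bar\beta'_i]\big)\le\rho(M)W(\beta).$$

(If $\beta_i'=0$, the left side is zero.) By (2),
$$\alpha_iD(s_i,c)+MD(x,c)\le W(\beta_i)+\rho(M)W(\beta).$$
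The left sides sum to at least $W(\beta)$. Since $W(\beta)\ge W(\alpha)$, (7) follows.

Now let $n=b+1$. Both sides of (7) are sums over blocks, so we may take $d=1$. The distributions on the $s_i$ with mean $\bar\alpha$ form a polytope whose vertices have at most $b+1$ atoms. On this polytope, the left side of (7) is affine and the right side is concave. The inequality holds at the vertices, hence everywhere. □

Fix $N_0\ge1$ with $\rho(N_0)\le1/4$, and put $C=8N_0$.

**Lemma 3.** *For all points $s,x,y,z$ and all $N\ge1$,*

$$\Delta(x,z)\le\tfrac C2\big(\Delta(x,y)+\Delta(y,z)\big), \tag{8}$$

$$\ell_N(s,x)\le(1+C\rho(N))\,\ell_N(s,y)+CN\Delta(x,y). \tag{9}$$

*Proof.* Apply Lemma 2 to $\frac12[x]+\frac12[z]$ with the crowd $N_0[y]$. This gives $\frac14\Delta(x,z)\le N_0(\Delta(x,y)+\Delta(y,z))$, which is (8).

Let $w$ be the mean of $[s]+N[y]$. By monotonicity, (3) and (8),

$$\begin{aligned}\ell_N(s,x)&\le W([s]+N[y]+N[x])\\&=\ell_N(s,y)+W((N+1)[w]+N[x])\\&\le\ell_N(s,y)+2N\Delta(w,x)\\&\le\ell_N(s,y)+CN\big(\Delta(y,w)+\Delta(x,y)\big).\end{aligned}$$

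Finally, $N\Delta(y,w)\le ND(y,w)\le\rho(N)\ell_N(s,y)$. □

We now fix the parameters. Let

$$\xi=\frac1{\lceil20/\varepsilon\rceil},\qquad\theta=\frac{\xi}{3(b+1)C^2k}.$$

Choose an integer $M\ge1$, and then an integer $N\ge M$, such that

$$(b+1)\rho(M)\le\xi,\qquad C\rho(N)\le\xi,\qquad(M/\theta)^{\rho(N)}\le1+\xi. \tag{10}$$

This is possible because $\rho_\infty=0$. We put $T=N/\xi$ and $L=\ell_N$. By Lemma 1,

$$\ell_{N''}\le(1+\xi)\,\ell_{N'}\quad\text{whenever }N'\ge N\text{ and }N''\le(M/\theta)N'. \tag{11}$$

### 3.1 The warm-started algorithm, WBBC

We first need to fit one ball and to obtain dual weights that certify it. For this, we start BBC from the mean of all the points instead of a single point.

> **Algorithm 1:** WBBC($\mathcal S'$)
>
> **Input:** Nonempty set $\mathcal S'$.
> **Output:** Center $c$, radius $r'$, distribution $\alpha$ on $\mathcal S'$.
>
> 1. Let $A\leftarrow\sum_{s\in\mathcal S'}[s]$ and $t_1\leftarrow(|\mathcal S'|+2M)/\xi$.
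> 2. While $|A|<t_1$: find $s\in\mathcal S'$ maximizing $D(s,\bar A)$, record the ball of center $\bar A$ and radius $D(s,\bar A)$, and let $A\leftarrow A+[s]$.
> 3. Return the smallest recorded ball and $\alpha=A/t_1$.

**Lemma 4.** *The output of WBBC satisfies $(1-3\xi)r'\le W(\alpha)\le r(\mathcal S')$.*

*Proof.* The second inequality follows from (4). For the first, consider a step with $|A|=n+1\ge\xi t_1$, so that $n\ge2M$. The selected point $s$ already occurs in $A$. Let $z$ be the mean of the other $n$ elements.

The current mean $c$ is that of $[s]+n[z]$, and the next mean $c'$ is that of $[s]+\frac n2[z]$. By (3), $W(A)$ increases by $\ell_{n+1}(s,c)$. Since $\rho(n/2)\le\xi$, eqs. (5), (6) and Lemma 1 give

$$\ell_{n+1}(s,c)\ge D(s,c')\ge(1-\xi)\ell_{n/2}(s,z)\ge(1-\xi)2^{-\xi}\ell_n(s,z)\ge(1-2\xi)D(s,c).$$

There are $(1-\xi)t_1$ such steps, and $D(s,c)\ge r'$ in each of them. Hence $W(\alpha)\ge(1-\xi)(1-2\xi)r'$. □

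### 3.2 The k-ball algorithm, KBBC

Algorithm 2 maintains $k$ lists of seed points. In each round it selects a point and guesses its cluster. This outline is due to [6], and the sampling from dual weights is similar to a step of [1]. What differs here is that the seed means are never used as centers. They only define a partition, through a merging cost in the style of Hartigan's rule [11]. The centers are then fitted to the whole parts.

> **Algorithm 2:** KBBC($\mathcal S,k$)
>
> **Input:** Data $\mathcal S$.
> **Output:** At most $k$ balls covering $\mathcal S$.
>
> Start with empty lists $A_1,\dots,A_k$, and repeat $kT$ times:
>
> 1. Let $x_a$ be the mean of $A_a$, with $L(s,x_a)=\infty$ if $A_a$ is empty.
> 2. Partition $\mathcal S$ by sending each $s$ to an index $a$ minimizing $L(s,x_a)$.
> 3. Run WBBC on each nonempty part, and record the resulting cover.
> 4. With probability $1/2$, let $s$ maximize $\min_aL(s,x_a)$. Otherwise, draw $s$ from the distribution $\alpha$ of the part with the largest returned radius.
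> 5. Append $s$ to a uniformly random list.
>
> Return the best recorded cover.

The next lemma bounds the distortion of a part whose points come from several optimal clusters. Up to small errors, a point $s$ pays its optimal distortion $D(s,c)$ plus the difference $L(s,x)-L(s,c)$.

**Lemma 5.** *Let $\alpha=\sum_i\alpha_i[s_i]$ be a distribution and $x$ a point. Attach to each $s_i$ a point $c_i$ of a finite set $\mathcal C$, and put*

$$U_i=(1+\xi)\big(L(s_i,x)+D(s_i,c_i)\big)-L(s_i,c_i).$$

*Then*

$$\frac{1-\xi}{1+\xi}\,W(\alpha)\le\sum_i\alpha_iU_i+2(b+1)C\theta\sum_{c\in\mathcal C}\Delta(x,c). \tag{12}$$

*Proof.* Both sides are sums over blocks, so let $d=1$. Both sides are affine on the polytope used in Lemma 2. We may therefore assume that there are at most $b+1$ atoms, all with $\alpha_i>0$.

Let $N_i=\max(N,\theta/\alpha_i)$. By (7), (10) and (11),

$$(1-\xi)W(\alpha)\le(1+\xi)\sum_i\alpha_i\,\ell_{N_i}(s_i,x).$$

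It is thus enough to show that

$$\ell_{N_i}(s_i,x)\le U_i+2C(\theta/\alpha_i)\,\Delta(x,c_i). \tag{13}$$

If $N_i=N$, this follows from $L(s_i,c_i)\le D(s_i,c_i)$. Otherwise $N<N_i=\theta/\alpha_i$, and two applications of (9) give

$$\begin{aligned}\ell_{N_i}(s_i,x)&\le(1+\xi)D(s_i,c_i)+CN_i\,\Delta(x,c_i),\\L(s_i,c_i)&\le(1+\xi)L(s_i,x)+CN_i\,\Delta(x,c_i).\end{aligned}$$

Their sum is (13). □

**Lemma 6.** *Let $s_1,\dots,s_T$ lie in a ball of center $c$ and radius $r>0$, and let $x_t$ be the mean of $s_1,\dots,s_t$. There is $t$ with $N\le t<T$ such that*
$$L(s_{t+1},x_t)\le L(s_{t+1},c)+4\xi r.$$

*Proof.* Put $A=\sum_{t\le T}[s_t]$ and $\Lambda=\sum_{t\le T}L(s_t,c)$. Both $W(A)$ and $\Lambda$ are at most $Tr$. Apply (7) to $A/T$ with $x=c$. Since $MT\le(M/\theta)N$, (11) gives
$$(1-\xi)W(A)\le\sum_t\ell_{MT}(s_t,c)\le(1+\xi)\Lambda.$$
Hence $W(A)\le\Lambda+2\xi Tr$.

On the other hand, (3) gives $W(A)=\sum_{t=1}^{T-1}\ell_t(s_{t+1},x_t)$, a telescoping familiar from on-line learning [4]. If the statement failed, the terms with $t\ge N$ would yield

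$$W(A)\ge\Lambda-Nr+4\xi r(T-N)=\Lambda+(3-4\xi)\,\xi Tr.$$

This is a contradiction, since $\xi<1/4$. □

*Proof of Theorem 1(i).* Fix an optimal cover, with radius $r=r_k(\mathcal S)$ and centers $c_1,\dots,c_k$. Let $a(s)$ be the index of a ball containing $s$. In a given round, call $s$ a *witness* if

$$L(s,x_{a(s)})>L(s,c_{a(s)})+4\xi r.$$

We claim that if the cover recorded in a round has radius $r'>(1+\varepsilon)r$, then step 4 selects a witness with probability at least $\xi/2$.

If some point has $\min_aL(s,x_a)>2r$, then the maximizer in step 4 is a witness, because $L(s,c_{a(s)})\le r$. The claim holds in this case.

Otherwise, consider the part with the largest returned radius, its distribution $\alpha$ and its seed mean $x$. Every $s$ in this part has $L(s,x)\le2r$. By (8) and $\Delta\le L$,
$$\Delta(x,c_{a(s)})\le\tfrac C2\big(L(s,x)+L(s,c_{a(s)})\big)\le\tfrac32Cr.$$

Apply Lemma 5, attaching $c_{a(s)}$ to $s$, with $\mathcal C$ the set of centers attached in this part. By the choice of $\theta$, the last term of (12) is at most $\xi r$. The quantity $U$ of a point $s$ is at most
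$$(1+3\xi)r+L(s,x)-L(s,c_{a(s)}).$$
The final difference is always at most $2r$. It is at most $4\xi r$ if $s$ is not a witness, since step 2 ensures $L(s,x)\le L(s,x_{a(s)})$.

Let $\pi$ be the $\alpha$-mass of the witnesses. Lemmas 4 and 5 give

$$\frac{(1-\xi)(1-3\xi)}{1+\xi}\,r'\le(1+8\xi+2\pi)\,r.$$

If $\pi\le\xi$, then, as $\xi\le1/20$, this implies $r'\le(1+20\xi)r\le(1+\varepsilon)r$. Hence $\pi>\xi$, which proves the claim.

Call a round *good* if it records a cover of radius at most $(1+\varepsilon)r$, or if it appends a witness $s$ to the list $A_{a(s)}$. Whatever happened earlier, a round is good with probability at least $\xi/(2k)$.

Suppose that all $kT$ rounds are good, but that none records such a cover. Then some list $A_a$ receives $T$ points of the $a$-th optimal ball, each of which was a witness when appended. This contradicts Lemma 6. One run therefore succeeds with probability at least $(\xi/2k)^{kT}$, and the best of $2(2k/\xi)^{kT}$ runs succeeds with probability at least $1-e^{-2}>3/4$.

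Each round costs $O(kmd+(m+M)md/\xi)$ operations and evaluations. This gives the stated bound. □

In the first two rows of Table 1, (10) holds with $N$ polynomial in $1/\varepsilon$ and $\log k$. For KL, it holds with $\ln N=O(\varepsilon^{-2}+\varepsilon^{-1}\log k)$. The running time is then doubly exponential in a power of $1/\varepsilon$, and Section 4.2 shows that this is unlikely to be avoidable.

## 4 Hardness results

### 4.1 Finding a kink

For distinct $u,v\in\mathcal X$, let $h(t)=W((1-t)[u]+t[v])$ for $0\le t\le1$. This function is concave and continuously differentiable, with $h(0)=h(1)=0$ and $h'(0)=D(v,u)$.

Let $0<\delta\le1/4$, $0<\lambda\le1/10$ and $0<g\le1$. We call $(u,v)$ a *$(\delta,\lambda,g)$-kink* if

$$G:=h'((1+\lambda)\delta)+h'((2+\lambda)\delta)-2h'((2-\lambda)\delta)\ \ge\ g\,h'(0). \tag{14}$$

In words, the slope of $h$ drops markedly between $\delta$ and $2\delta$, and it drops less in a short window around $2\delta$.

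**Lemma 7.** *Suppose that $\gamma=\rho_\infty/2>0$. For every $\delta\in(0,1/4]$ there is a $(\delta,\gamma/1000,\gamma/200)$-kink.*

*Proof.* Let $N=2/\delta$. Since $\rho(N)>\gamma$, there are $x,c,s\in\mathcal X$ as in (5) with $s\ne x$ and $ND(x,c)\ge\gamma D(s,c)$. Parametrize their line so that $x=0$, $c=1$ and $s=N+1$. Let $f$ be the restriction of $F$ to this line, and let $\nu=df'$. This is a finite measure without atoms on $[0,N+1]$.

We have $D(x,c)=\int_0^1t\,d\nu$ and $D(s,c)\ge\frac N2\nu([1,1+N/2])$. Hence

$$\nu([1,1+N/2])\le\frac2\gamma\int_0^1t\,d\nu.$$

For $j\ge0$, let $\nu_j=\nu([2^{-j-1},2^{-j}])$. Choose $l$ maximizing $(2/3)^l\nu_l$, and put $a=2^{-l-1}$. Then $\nu_j\le(3/2)^{j-l}\nu_l$ for all $j$. Summing geometric series gives $\int_0^1t\,d\nu\le4\nu_l$ and $\nu([a/2,1])\le4.5\,\nu_l$. Therefore

$$\nu([a/2,\,1+N/2])\le13\,\nu_l/\gamma. \tag{15}$$

Take $u=a/2$. The interval $u+[a/2,3a/2]$ has mass $\nu_l$. Since $1.2^6<3<1.2^7$, there is $\omega\in[a/2,3a/2]$ such that $u+[\omega,1.2\,\omega]$ has mass at least $\nu_l/7$.

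Let $\lambda=\gamma/1000$, and consider the values $w=(0.7+i\lambda)\omega$ for integers $0\le i\le0.2/\lambda$. For each of them, $[(1+\lambda)w,(2-\lambda)w]$ contains $[\omega,1.2\,\omega]$. The windows $u+[(2-\lambda)w,(2+\lambda)w]$ are pairwise disjoint and lie in the interval of (15). There are at least $1/(5\lambda)$ of them, so one has mass at most $65\lambda\nu_l/\gamma\le\nu_l/14$.

Fix the corresponding $w$, and take $v=u+w/\delta$. Since $w<1$, we have $v\le1+N/2$. For $t<t'$,
$$h'(t)-h'(t')=\frac w\delta\,\nu\big(u+[tw/\delta,\ t'w/\delta]\big).$$
It follows that
$$G\ge\frac w\delta\Big(\frac{\nu_l}7-\frac{\nu_l}{14}\Big),\qquad h'(0)\le h'(0)-h'(1)\le\frac w\delta\cdot\frac{13\nu_l}\gamma.$$
Thus $G\ge(\gamma/182)\,h'(0)$. □

### 4.2 The reduction

We use the following result of Feige [10]. Consider formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses. There is a constant $\kappa\in(0,1)$ for which it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\kappa$ of the clauses.

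Encoding an assignment by a partition into two parts goes back to [8, 12]. The kink is what gives our encoding a constant gap.

Take such a formula with $q$ clauses, and introduce a new variable $z_Q$ for each clause $Q$. There are now $n=8q/5$ variables. Put $\delta=1/(2n)$, and let $(u,v)$ be a $(\delta,\lambda,g)$-kink.

Since $h(1/2)\le h'(0)/2$, there is an integer $R$ such that

$$6h'(0)\le B\le8h'(0),\qquad\text{where }B=2R\,h(1/2).$$

We have $h(1/2)=\frac12\int_0^1\min(t,1-t)\,d(-h')\ge\delta G/2$, so $R\le16n/g$.

All points will lie in $\{u,v\}^d$. We say that a point *marks* the blocks in which it equals $v$. The *load* of a block under a distribution $\alpha$ is the mass of the points marking it. Then $W(\alpha)$ is the sum of $h(\text{load})$ over all blocks.

For each of the $2n$ literals $y$ and each $t\in\{1,2\}$, there are two *main blocks* $(y,t)$ and $(y,t)'$. There are three kinds of points, each marking four main blocks.

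- For each literal $y$, a *literal point* marks $(y,1),(y,2),(y,1)',(y,2)'$.
- For each variable $y$, two *variable anchors*, one of each sign $\pm$, mark $(y,1),(y,2),(\bar y,1),(\bar y,2)$.
- For each clause $Q=y_1\vee y_2\vee y_3$ and each $t$, a *clause anchor* of sign $+$ marks $(y_1,t),(y_2,t),(y_3,t),(z_Q,t)$. A clause anchor of sign $-$ marks the corresponding blocks of the four negated literals.

Each sign also has a *tag*, which consists of $2R$ further blocks. The anchors of that sign mark the first $R$ of them, and all other points mark the last $R$. If these anchors have total mass $\chi$, the tag contributes $R(h(\chi)+h(1-\chi))$ to $W$. This is at most $B$, equals $B$ when $\chi=1/2$, and vanishes when $\chi=0$.

Finally, we add $k-2$ *extra points*. Each marks no main block and has two tags of its own, in which it plays the role of the anchors.

The resulting set $\mathcal S$ has $O(n+k)$ points and $O(kn/g)$ blocks. Put

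$$r_0=B+2n\,h(2\delta)+4n\,h(\delta).$$

Since $h(t)\le t\,h'(0)$, we have $r_0\le B+4h'(0)\le12h'(0)$.

**Lemma 8.** *If the formula is satisfiable, then $r_k(\mathcal S)\le r_0$. If every assignment violates at least $\kappa q$ clauses, then $r_k(\mathcal S)>(1+\kappa\lambda g/500)\,r_0$.*

*Proof.* Take a satisfying assignment, and set every $z_Q$ to true. Form one part from the positive anchors and the points of the true literals. Form another from the negative anchors and the points of the false literals. Leave each extra point alone.

By symmetry, it suffices to consider the first part. Call the $2n$ blocks $(y,t)$ with $y$ true *high*. Call *low* the $4n$ blocks $(y,t)$ with $y$ false and $(y,t)'$ with $y$ true. Each point of the part marks four high or low blocks, at least two of them high.

Under any distribution $\alpha$ on the part, the high blocks thus have total load $H\ge2$, and the low blocks have total load $4-H$. Bound $h$ by its tangent at $2\delta$ on high blocks, and by its tangent at $\delta$ on low blocks. Only one tag contributes, so

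$$W(\alpha)\le r_0+(H-2)\big(h'(2\delta)-h'(\delta)\big)\le r_0.$$

The first statement follows from (4).

For the second statement, consider any partition into $k$ parts. Suppose that a part contains two anchors of opposite signs, or an extra point together with any other point. The uniform distribution on that pair has $W\ge2B\ge r_0+2h'(0)\ge\frac76r_0$, and we are done.

Otherwise the extra points are alone, the positive anchors lie in one part, and the negative anchors lie in another. One of these two parts contains at least $n$ literal points. Negating all literals exchanges the two signs, so we may assume that it is the positive part. Let $\mathcal A$ be a set of exactly $n$ literals whose points lie in it.

Give weight $\delta$ to each of these $n$ points and to each of the $n$ positive variable anchors. The positive tag then has $\chi=1/2$. The block $(y,t)$ has load $2\delta$ if $y\in\mathcal A$, and load $\delta$ otherwise. The block $(y,t)'$ has load $\delta$ if $y\in\mathcal A$, and load $0$ otherwise. Hence $W=r_0$.

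We now increase $W$ by moving weight between positive anchors, which leaves the loads of the tags unchanged. Let $\eta=\lambda\delta$. Call a variable *empty*, *single* or *double* if it has zero, one or two literals in $\mathcal A$. Since $|\mathcal A|=n$, the numbers of empty and double variables are equal, say to $e$. There are two kinds of moves.

(a) Move weight $\eta$ from the anchor of a double variable to the anchor of an empty one. Four loads fall from $2\delta$ to $2\delta-\eta$, and four rise from $\delta$ to $\delta+\eta$. By concavity, the gain is at least
$$4\eta\big(h'(\delta+\eta)-h'(2\delta-\eta)\big)\ge4\eta G.$$

(b) Take a clause $Q=y_1\vee y_2\vee y_3$ whose three variables are single and whose literals are outside $\mathcal A$. Remove weight $\eta$ from the variable anchor of $y_1$ and from that of $y_2$. Give weight $\eta$ to each of the two positive anchors of $Q$. For each $t$, the loads change as follows:

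- $(y_1,t)$ and $(y_2,t)$ are unchanged;
- $(\bar y_1,t)$ and $(\bar y_2,t)$ fall from $2\delta$ to $2\delta-\eta$;
- $(y_3,t)$ rises from $\delta$ to $\delta+\eta$;
- $(z_Q,t)$ rises by $\eta$ from $\delta$ or $2\delta$.

By concavity and (14), the total gain is at least $2\eta G$.

If $e\ge\kappa q/20$, we make $e$ moves of type (a) on disjoint pairs of variables. Otherwise, assign the single variables according to $\mathcal A$, and the others arbitrarily. At least $\kappa q$ clauses are violated. At most $10e<\kappa q/2$ of them contain a variable that is not single. Each clause shares variables with at most twelve others, so we can make at least $\kappa q/26$ moves of type (b) on clauses with disjoint variables.

In both cases there are at least $\kappa q/26$ moves, and they affect disjoint sets of blocks. Since $q\delta=5/16$, the total gain is at least

$$\frac{\kappa q}{26}\cdot2\lambda\delta G=\frac{5\kappa\lambda G}{208}\ge\frac{5\kappa\lambda g}{208\cdot12}\,r_0>\frac{\kappa\lambda g}{500}\,r_0.$$

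The second statement follows from (4). □

*Proof of Theorem 1(ii).* Lemmas 7 and 8 give the reduction, with $\varepsilon_0=10^{-8}\kappa\gamma^2$. The objects $u,v,R$ depend only on $n$.

It remains to give explicit kinks for the last two rows of Table 1. Take $\lambda=g=1/10$.

For $-\ln x$, let $u=1$ and $v=1+1/\delta$. Then $\delta h'(0)\le1$ and
$$\delta G=\tfrac1{2.1}+\tfrac1{3.1}-\tfrac2{2.9}>0.1.$$
Taking reciprocals of the data exchanges the two sides of the Itakura-Saito divergence.

For $e^x$, let $u=0$ and $v=-(\ln2)/\delta$. Then $\delta h'(0)\le\ln2$ and
$$\delta G=\big(2^{-1.1}+2^{-2.1}-2^{-0.9}\big)\ln2>0.1\ln2.$$
The corresponding data for $\mathrm{KL}(c\Vert s)$ have entries $1$ and $2^{-2n}$.

In both cases the data are rationals of polynomial length, and $R$ and $r_0$ can be computed to the required precision in polynomial time. □

The same reduction limits the speed of any scheme for $\mathrm{KL}(s\Vert c)$. For the generator $x\ln x-x$, take $u=1$, $v=1+1/\delta$ and $\lambda=1/10$. Then
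$$\delta G=\ln\frac{2.9^2}{2.1\cdot3.1}>\frac14,\qquad\delta h'(0)\le\ln(2n+1).$$
By Lemma 8, approximating $r_2$ within a factor $1+\Omega(1/\log m)$ is NP-hard. A scheme whose running time is $2^{2^{o(1/\varepsilon)}}$ times a polynomial in the input length would therefore solve 3SAT in time $2^{n^{o(1)}}$, with randomness if the scheme uses it.

## 5 Conclusion

For sums of copies of a generator of fixed dimension, the crowd share decides whether the Euclidean approximation scheme for $k$ balls has a Bregman counterpart. On the hard side, this is subject to the usual complexity assumptions and to the computability condition of Theorem 1(ii). The choice of divergence, and even of its side, can thus change the complexity of fitting two prototypes.

The positive result extends in two ways with the same proof. The blocks may have different generators of dimension at most $b$, provided that the supremum of their crowd shares tends to zero. Also, trying every outcome of steps 4 and 5 of KBBC gives a deterministic scheme, with $(km)^{kT}$ runs.

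Two questions remain open. Our constants depend on $b$ through Lemmas 2 and 5, so we do not cover generators of growing dimension, such as the von Neumann divergence on large matrices. For KL and fixed $k$, the second exponent of the optimal running time is only known to lie between order $1/\varepsilon$ and order $1/\varepsilon^2$, the lower bound being conditional as above.
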